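# On the Neural Tangent Kernel of Deep Networks with Arbitrary Orthogonal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal and Gaussian initialization give the same neural tangent kernel (NTK) at infinite width when the orthogonal matrices are independent and Haar distributed. We ask which orthogonal weights have this property. For fully-connected networks with odd activations, and for hidden weights with any joint law, we give a necessary and sufficient condition: every product of consecutive hidden matrices must be delocalized in an averaged fourth-moment sense. The hidden weights may be deterministic, sparse and shared between layers. With random column signs, delocalization of the individual matrices suffices, and the result extends to convolutional networks and to activations such as ReLU. For activations with three bounded derivatives, we also prove that the NTK of these networks moves by $O(1/n)$ over the whole of training, where $n$ is the width. This improves the $O(n^{-1/2})$ bound of Huang, Du and Xu, is optimal, and does not require a positive definite kernel.

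## 1 Introduction

Initialization largely decides whether a deep network can be trained. Orthogonal weights are attractive because they preserve norms, and they can keep the singular values of the input-output Jacobian close to one [1, 2]. In deep linear networks this provably accelerates convergence [3].

Wide nonlinear networks are described by the neural tangent kernel [4, 5]. Huang, Du and Xu [6] showed that independent Haar orthogonal weights give the same limiting NTK as Gaussian weights. They also bounded the change of the kernel during training by $O(n^{-1/2})$, observed the rate $1/n$ numerically, and left its proof open. They concluded that Haar initialization does not accelerate lazy training.

Haar measure is only one way to choose orthogonal weights. Hadamard transforms, sparse rotations and shared matrices are equally isometric and much cheaper. They lack the invariance on which the analysis in [6] rests, so they might lead to different kernels. We determine when they do not. Our contributions are the following.

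- For fully-connected networks with odd activations, we characterize the orthogonal hidden weights that give the Gaussian NTK. No independence, invariance or randomness of these weights is assumed.
- For fully-connected and convolutional networks with general activations, we show that one random sign per column can replace Haar measure, provided each matrix is delocalized. For smooth activations, both results come with a rate, which is $n^{-1/2}$ for Haar and signed Hadamard weights.
- We prove the optimal bound $O(1/n)$ on the change of the NTK, uniformly in time and without logarithms. It holds for every learning rate below $2/\lambda_{\max}$, even if the kernel is singular.

## 2 Related Work

After [6], Martens [7] proved concentration of the feature kernel for Haar weights, and Collins and Hayase [8] proved asymptotic freeness of the layerwise Jacobians. Day et al. [9] and Guillen and Gerken [10] computed finite-width corrections. All of these works concern Haar measure. Tensor programs give NTK universality, with rates, for matrices with independent entries [11, 12]. Nait Saada et al. [13] obtained the Gaussian process limit for weights with exchangeable rows and columns under moment conditions.

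Randomly signed Hadamard matrices are a standard tool in one-layer kernel approximation [14]. The closest results for iterated nonlinear maps are the universality theorems for message passing and regularized regression of Dudeja, Lu and Sen [15, 16] and Wang, Zhong and Fan [17]. Two relevant ideas appear there: powers of a matrix should be delocalized, and symmetry can stand in for random signs. Those theorems give sufficient conditions that require off-diagonal entries of size at most $n^{-1/2+o(1)}$. Our condition is averaged, allows arbitrarily slow decay, and is also necessary. To our knowledge, no such characterization was known for the NTK. The proof uses Gaussian interpolation in the manner of second-order Poincaré inequalities [18, 19].

For Gaussian weights, the $1/n$ change of the kernel was observed in [5] and derived diagrammatically in [20]. Huang and Yau [21] proved that its time derivative is $O((1+t)(\log n)^C/n)$ for fully-connected networks under gradient flow, up to a time polynomial in $n$. We use their observation that the third-order kernel vanishes to leading order. We show that the randomness of the readout alone produces this cancellation.

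## 3 Preliminaries

### 3.1 Networks and Parameterization

Fix finitely many training points $(x_d,y_d)$, collected in $X,Y$. Fix also a depth $L\ge2$, input and output dimensions $n_0,n_L$, and constants $\sigma_w>0$, $\sigma_b\ge0$. The hidden layers have width $n$, which tends to infinity along any sequence.

A convolutional network (CNN) has periodic sites $\alpha\in\mathbb Z_m$ and filter positions $\beta\in\{-\kappa,\dots,\kappa\}$. A fully-connected network (FCN) is the case $m=1$, $\kappa=0$. Write $i=(d,\alpha)$, $i+\beta=(d,\alpha+\beta)$ and $\sigma=\sigma_w/\sqrt{2\kappa+1}$. Let $x_i^0$ be input $d$ at site $\alpha$. In the ntk-parameterization,

$$
h_i^l=\frac{\sigma}{\sqrt{n_{l-1}}}\sum_\beta\omega^l_\beta x^{l-1}_{i+\beta}+\sigma_bb^l,\qquad x_i^l=\phi(h_i^l)\qquad(1\le l<L),
$$

$$
f(x_d)=\frac{\sigma_w}{\sqrt{mn}}\sum_\alpha\omega^L_\alpha x^{L-1}_{(d,\alpha)}+\sigma_bb^L .
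$$

The trained parameters $\theta$ are all the $\omega$ and $b$.

### 3.2 Delocalization and Orthogonal Initialization

For $2\le l<L$ we initialize $\omega^l_\beta=\sqrt n\,O^l_\beta$. The *hidden matrices* $O^l_\beta$ are orthogonal and have an arbitrary joint law. The remaining parameter blocks are independent of them and of one another. The biases are standard Gaussian, and the outer layers are uniform subject to $(\omega^1_\beta)^T\omega^1_\beta=nI$ and $\omega^L_\alpha(\omega^L_\alpha)^T=nI$.

For an $n\times n$ matrix $M$, put

$$
\iota(M)=\frac1n\sum_{j,k}M_{jk}^4 .
$$

On orthogonal matrices this lies between $1/n$, the value for a normalized Hadamard matrix, and $1$, the value for a permutation. We consider two settings.

**Setting A (arbitrary weights).** The network is an FCN and $\phi$ is odd. For $r>r'$ let $U^{r,r'}=O^r\cdots O^{r'+1}$, and set

$$
\iota_n=\frac1n+\sum_{1\le r'<r<L}\mathbb E\,\iota(U^{r,r'}).
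$$

**Setting B (random signs).** The network is an FCN or a CNN, and $O^l_\beta=Q^l_\beta S^l_\beta$. The orthogonal matrices $Q^l_\beta$ have any joint law. The $S^l_\beta$ are diagonal matrices of independent uniform signs, independent of each other and of everything else. Set

$$
\iota_n=\frac1n+\sum_{l,\beta}\mathbb E\,\iota(Q^l_\beta).
$$

### 3.3 Neural Tangent Kernel

Training is gradient descent on $\frac12\|f(X)-Y\|^2$ with learning rate $\eta$. The empirical NTK is $\hat\Theta_t=\nabla_\theta f_t(X)\nabla_\theta f_t(X)^T$. To describe its limit for Gaussian weights, define

$$
\mathcal A_l(M)_{ii'}=\sigma^2\sum_\beta M_{i+\beta,i'+\beta}\quad(l<L),\qquad
\mathcal A_L(M)_{dd'}=\frac{\sigma_w^2}{m}\sum_\alpha M_{(d,\alpha),(d',\alpha)} .
$$

Start from $\Theta^1=\Sigma^1=\mathcal A_1\big((x_i^0\cdot x^0_{i'}/n_0)_{ii'}\big)+\sigma_b^2\mathbf 1\mathbf 1^T$. With $H^l\sim\mathcal N(0,\Sigma^l)$ and $\circ$ the entrywise product, let

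$$
\begin{aligned}
\Sigma^{l+1}&=\mathcal A_{l+1}\big(\mathbb E[\phi(H^l)\phi(H^l)^T]\big)+\sigma_b^2\mathbf 1\mathbf 1^T,\\
\Theta^{l+1}&=\mathcal A_{l+1}\big(\mathbb E[\phi'(H^l)\phi'(H^l)^T]\circ\Theta^l\big)+\Sigma^{l+1}.
\end{aligned}\tag{1}
$$

The Gaussian NTK is $\Theta_\infty=\Theta^L\otimes I_{n_L}$.

We call $\phi$ *admissible* if it is Lipschitz and $\phi'$ is a bounded version of its derivative that is continuous almost everywhere. If $\phi'$ has discontinuities, we also require $\Sigma^l_{ii}>0$ for all $i$ and $l<L$. This covers ReLU. We call $\phi$ *smooth* if $\phi\in C^4$ and $\phi,\phi',\dots,\phi^{(4)}$ are bounded, as for tanh and erf.

## 4 Theoretical Results

### 4.1 Delocalized Orthogonal Weights Give a Gaussian Process

**Theorem 1.** *In Setting A or B, let $\phi$ be admissible and $\iota_n\to0$. Then $f_0(X)$ converges in distribution to $\mathcal N(0,\Sigma^L\otimes I_{n_L})$.*

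In Setting A the hidden matrices need not supply any randomness. The pre-activations become Gaussian because the randomness of the first layer and the biases stays spread over many neurons. All proofs are in the appendix.

### 4.2 Neural Tangent Kernel at Initialization

**Theorem 2.** *In Setting A or B, let $\phi$ be admissible and $\iota_n\to0$. Then $\hat\Theta_0\to\Theta_\infty$ in probability. If $\phi$ is smooth, then, whether or not $\iota_n\to0$,*

$$
\mathbb E\|\hat\Theta_0-\Theta_\infty\|_F^2\le C\iota_n,
$$

*where $C$ depends neither on $n$ nor on the law of the hidden matrices.*

The condition in Setting A cannot be weakened.

**Theorem 3.** *Consider FCNs of depth $L\ge3$ whose orthogonal hidden matrices have any joint law at each width. The following are equivalent.*

1. *$\mathbb E\,\iota(O^r\cdots O^{r'+1})\to0$ for all $1\le r'<r<L$.*
2. *$\hat\Theta_0\to\Theta_\infty$ in probability for all data, all $\sigma_w,\sigma_b$ and every admissible odd activation.*
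3. *For $\phi=\tanh$, $\sigma_w=1$ and $\sigma_b=0$, we have $\hat\Theta_0(x,x)\to\Theta_\infty(x,x)$ in probability whenever $\|x\|\le1$.*

### 4.3 Neural Tangent Kernel During Training

We write $O_P(a_n)$ for a quantity whose ratio to $a_n$ is bounded in probability.

**Theorem 4.** *In Setting A or B, let $\iota_n\to0$, and let $\phi\in C^3$ have bounded first three derivatives. Fix $0<\eta<2/\lambda_{\max}(\Theta_\infty)$. Then*

$$
\sup_{t\ge0}\|\theta_t-\theta_0\|=O_P(1),\qquad
\sup_{t\ge0}\|\hat\Theta_t-\hat\Theta_0\|_F=O_P(n^{-1}).
$$

*Moreover,*

$$
\sup_{t\ge0}\big\|f_t(X)-Y-(I-\eta\Theta_\infty)^t(f_0(X)-Y)\big\|\to0
$$

*in probability, at rate $O_P(\sqrt{\iota_n})$ if $\phi$ is smooth. The same holds for gradient flow with any fixed $\eta>0$, with $e^{-\eta\Theta_\infty t}$ in place of the matrix power.*

Theorem 3 of [6] gives the rate $n^{-1/2}$ for Haar weights, assuming $\lambda_{\min}(\Theta_\infty)>0$. Its learning-rate threshold is $2/(\lambda_{\min}+\lambda_{\max})$, inherited from [5] and printed in [6] as the reciprocal. Theorem 4 improves the rate, the class of weights and both spectral conditions. It asks for more derivatives of $\phi$.

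The rate $1/n$ is attained. Take the linear model of [22], with $L=2$, $n_0=n_L=\sigma_w=1$, $\sigma_b=0$ and the single sample $(1,0)$. Here $\hat\Theta=(\|\omega^1\|^2+\|\omega^2\|^2)/n$, and one step gives

$$
\hat\Theta_1-\hat\Theta_0=2\eta(\eta-2)f_0^2/n,
$$

where $f_0$ is asymptotically standard normal.

## 5 Examples

**Haar weights.** Independent Haar matrices belong to Setting B and have $\mathbb E\iota=3/(n+2)$. This recovers the limit of [6], with rate $n^{-1/2}$ for smooth $\phi$.

**Fast and sparse weights.** Let every $Q^l_\beta$ be block diagonal with normalized Hadamard blocks of size $b$, so that $\iota(Q^l_\beta)=1/b$. With random signs, the Gaussian NTK appears whenever $b\to\infty$, however slowly. For bounded $b$ it fails for the tanh network of Theorem 3.

**Deterministic weights.** Let $R$ be the planar rotation by one radian and $n=2^k$. Use $R^{\otimes k}$ in every hidden layer. A product of $p\ge1$ such matrices has $\iota=(\cos^4p+\sin^4p)^k\to0$. One explicit matrix therefore gives the Gaussian NTK at every fixed depth and for every admissible odd activation.

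**Flat matrices that fail.** Use the symmetric normalized Walsh–Hadamard matrix in every hidden layer, without signs. Each matrix has $\iota=1/n$, but its square is the identity. For $L\ge4$, Theorem 3 shows that the tanh NTK fails to converge to the Gaussian NTK on some input.

## 6 Conclusion

Delocalization, and not Haar invariance, is what makes orthogonal and Gaussian initialization equivalent in the NTK regime. The kernel then moves by only $O(1/n)$ during training, so none of these delocalized initializations accelerates lazy training at infinite width.

The depth and the data are fixed throughout, and the outer layers remain random. Necessity is proved for FCNs, and Theorem 4 does not cover ReLU. We do not claim that the rate $\sqrt{\iota_n}$ is optimal for sparse weights.

## A Appendix

We write $\operatorname{avg}_j=\frac1n\sum_j$ and use the normalized quantities

$$
\langle v,w\rangle=\operatorname{avg}_jv_jw_j,\qquad |v|_p^p=\operatorname{avg}_j|v_j|^p,\qquad |M|_F^2=\|M\|_F^2/n .
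$$

The symbol $\|\cdot\|$ is the Euclidean or operator norm. Products of vectors are coordinatewise. Constants in $\lesssim$ do not depend on $n$ or on the hidden matrices.

We use four standard facts [19, 23, 24]. Let $\xi,\xi'$ be independent standard Gaussian vectors, let $\xi_s=s\xi+\sqrt{1-s^2}\,\xi'$, and let $F,G$ be Lipschitz.

- **Covariance identity.** $\operatorname{Cov}(F,G)=\int_0^1\mathbb E[\nabla F(\xi)\cdot(\nabla G)(\xi_s)]\,ds$.
- **Poincaré inequalities.** $\mathbb E|F-\mathbb EF|^p\lesssim\mathbb E\|\nabla F\|^p$ for $p=2,4$. This also holds for polynomials.
- **Gaussian interpolation.** If $H_s\sim\mathcal N(0,\Sigma(s))$ with $\Sigma$ continuously differentiable, and $\psi\in C^2$ has bounded second derivatives, then $\frac d{ds}\mathbb E\psi(H_s)=\frac12\sum_{i,i'}\Sigma'_{ii'}(s)\,\mathbb E\partial_{ii'}\psi(H_s)$.
- **Schur's test.** The operator norm is at most the largest absolute row or column sum. In particular, $\|M\circ M\|\le\|M\|^2$.

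**Outer layers.** If $G$ is an $n\times n_0$ standard Gaussian matrix, then $\omega=G(G^TG/n)^{-1/2}$ has the law of $\omega^1_\beta$. The factor $(G^TG/n)^{-1/2}$ tends to $I$ in probability. Also

$$
\|\omega-G\|_F\le\sqrt n\,\|I-G^TG/n\|_F,\tag{2}
$$

and the right side has bounded moments of every order. We couple the readout to Gaussian matrices in the same way.

### A.1 NNGP at Initialization

Let $h^l(j)=(h^l_{i,j})_i$ collect the values of neuron $j$, and let $D_i^l=\operatorname{diag}\phi'(h^l_i)$. Define $n\times n$ matrices of bounded operator norm by $N^1_{ii'}=\Sigma^1_{ii'}I$ and

$$
N^{l+1}_{ii'}=\Sigma^{l+1}_{ii'}I+\sigma^2\sum_{\beta,\beta'}O^{l+1}_\beta D^l_{i+\beta}N^l_{i+\beta,i'+\beta'}D^l_{i'+\beta'}(O^{l+1}_{\beta'})^T.\tag{3}
$$

**Proposition 1.** *Let $\phi$ be smooth and take the first layer Gaussian. Fix the matrices $O$ in Setting A, or $Q$ in Setting B, and let $\iota$ be the resulting value of $\iota_n$. For $l<L$, deterministic $w\in\mathbb R^n$, and $\psi\in C^3$ with bounded derivatives of orders $0$ to $3$,*

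$$
\operatorname{avg}_j\big(\mathbb E\psi(h^l(j))-\mathbb E\psi(H^l)\big)^2\lesssim\iota,\tag{4}
$$

$$
\operatorname{avg}_j\mathbb E\big((N^l_{ii'})_{jj}-\Theta^l_{ii'}\big)^2\lesssim\iota,\tag{5}
$$

$$
\operatorname{Var}\sum_jw_j\psi(h^l(j))\lesssim\|w\|^2.\tag{6}
$$

#### Proof in Setting A

The covariance identity evaluates the network at two correlated Gaussian points. We therefore work with a class of networks that is closed under this operation.

A *family* is a finite collection of forward passes

$$
h_i^1=z_i^1,\qquad h_i^l=\sigma_wO^l\phi(h_i^{l-1})+z_i^l,\qquad z_i^l=\sum_\mu A^l_{i\mu}\xi^l_\mu,
$$

where the $\xi^l_\mu$ are finitely many independent standard Gaussian vectors in $\mathbb R^n$. Put $C^l=A^l(A^l)^T$. The associated Gaussian variables $H^l$ have covariances

$$
\Sigma^1=C^1,\qquad \Sigma^l=\sigma_w^2\mathbb E[\phi(H^{l-1})\phi(H^{l-1})^T]+C^l .
$$

Our network is a family. So is the *doubled family*, whose members are all $h_i(\xi)$ and $h_i(\xi_s)$. The constants below depend on a family only through its size and a bound on the $C^l_{ii}$, so they are uniform in $s$.

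Each $h^l_i$ is an odd function of $\xi$ with bounded Lipschitz constant. This gives $\mathbb Eh_i^l=0$, and it gives (6) by Poincaré's inequality. Set

$$
J_i^{r,p}=\sigma_w^{r-p}O^rD_i^{r-1}\cdots O^{p+1}D_i^p,\qquad J_i^{p,p}=I.
$$

The chain rule gives

$$
\nabla h^r_{i,j}(\xi)\cdot(\nabla h^{r'}_{i',k})(\xi_s)=\sum_{p\le\min(r,r')}C^p_{ii'}\big(J_i^{r,p}(\xi)J_{i'}^{r',p}(\xi_s)^T\big)_{jk}.\tag{7}
$$

A *word of type $(r,r')$* is a matrix

$$
V=(O^rD^{r-1}\cdots O^{p+1}D^p)\,(O^{r'}\tilde D^{r'-1}\cdots O^{p+1}\tilde D^p)^T,\qquad p\le\min(r,r').
$$

Each $D^q$ and $\tilde D^q$ is either $I$ or a *letter* $D^q_i$, for any member $i$. Empty products equal $I$. Words have bounded operator norm, and their letters lie in layers strictly below $\max(r,r')$.

Define $\tau(V)$ by replacing each letter $D^q_i$ with $\phi'(H^q_i)$, taking the expectation of the product within each layer, and multiplying over layers. Put $U^{r,r}=I$ and $U^{r',r}=(U^{r,r'})^T$.

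Cutting at a letter writes $V=V_-D_i^qV_+$. The pieces are words of types $(r,q)$ and $(q,r')$ with fewer letters. Hence

$$
\nabla V_{jk}=\sum_{\text{letters}}\sum_\nu(V_-)_{j\nu}\,\phi''(h^q_{i,\nu})\,(V_+)_{\nu k}\,\nabla h^q_{i,\nu}.\tag{8}
$$

Since the Jacobian of $h_i^q$ has bounded norm,

$$
\|\nabla V_{jk}\|^2\lesssim\sum_{\text{letters}}\big((V_-\circ V_-)(V_+\circ V_+)\big)_{jk}.\tag{9}
$$

**Lemma 1.** *For every family, every $l<L$ and every word of type $(r,r')$ with $r,r'\le l$:*

(a) $|\mathbb EV-\tau(V)U^{r,r'}|_F^2\lesssim\iota$;

(b) *if $r\ne r'$, then* $\mathbb E\,\iota(V)\lesssim\iota$;

(c) *if $r=r'$, then* $\operatorname{avg}_j\mathbb E(V_{jj}-\tau(V))^2\lesssim\iota$;

(d) *estimate (4) holds in layer $l$.*

*Proof.* For $l=1$ the only word is $I$, and $h^1(j)$ has the law of $H^1$. Assume the lemma at level $l$ for all families. We prove (a) to (d) at level $l+1$, in that order, each for all families.

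**(a)** Apart from $I$, and up to transposition, a new word has one of two forms:

- $O^{l+1}DZ$, with $Z$ of type $(l,r')$ and $r'\le l$;
- $O^{l+1}DZ\tilde D(O^{l+1})^T$, with $Z$ of type $(l,l)$.

Set $\tilde D=I$ in the first case. The outer orthogonal factors preserve $|\cdot|_F$, so it suffices to study

$$
\mathbb E(DZ\tilde D)_{jk}=\mathbb E[D_{jj}\tilde D_{kk}]\,\mathbb EZ_{jk}+\operatorname{Cov}(D_{jj}\tilde D_{kk},Z_{jk}).
$$

In the first term, (a) lets us replace $\mathbb EZ$ by $\tau(Z)U^{l,r'}$, at cost $O(\sqrt\iota)$ in $|\cdot|_F$. The result is $\tau(Z)\operatorname{diag}(\mathbb ED_{jj})U^{l,r'}$ in the first case and $\tau(Z)\operatorname{diag}(\mathbb E[D_{jj}\tilde D_{jj}])$ in the second. By (d), these expectations can be replaced by their Gaussian values at the same cost. This produces the coefficient $\tau(V)$.

For the second term, use the covariance identity and (8). Differentiating $D_{jj}$ contributes a finite sum, over the letters of $Z$, of matrices

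$$
\int_0^1\mathbb E\big[\Lambda\,(M\circ Z_-)\,\Lambda'Z_+\tilde D\big]\,ds .
$$

Here $\Lambda,\Lambda'$ are bounded diagonal matrices of values of $\phi''$, and $Z_\pm$ are evaluated at $\xi_s$. The matrix $M$ is (7) for the layers $(l,q)$, where $q$ is the layer of the letter.

Every letter of $Z$ has $q<l$. Thus $Z_-$ is a word of the doubled family with distinct end layers, and $M$ is a bounded linear combination of such words. By (b),

$$
\mathbb E|M\circ Z_-|_F^2\le\tfrac12\mathbb E\big[\iota(M)+\iota(Z_-)\big]\lesssim\iota .
$$

The other factors have bounded operator norm, so Jensen's inequality bounds this contribution by $O(\sqrt\iota)$ in $|\cdot|_F$. The derivative of $\tilde D_{kk}$ occurs only when $Z$ has type $(l,l)$, and is handled by transposition.

**(b)** We use a second induction, on the number of letters. By (a) and boundedness of the entries,

$$
\iota(\mathbb EV)\lesssim\iota(U^{r,r'})+|\mathbb EV-\tau(V)U^{r,r'}|_F^2\lesssim\iota .
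$$

This settles words without letters. In general, the fourth-moment Poincaré inequality and (9) give

$$
\mathbb E\,\iota(V-\mathbb EV)\lesssim\sum_{\text{letters}}\mathbb E\big|(V_-\circ V_-)(V_+\circ V_+)\big|_F^2 .
$$

By Schur's test, each summand is at most a constant times $\min(\mathbb E\iota(V_-),\mathbb E\iota(V_+))$. Since $r\ne r'$, at least one of $V_\pm$ has distinct end layers. It has fewer letters, so the induction applies.

**(c)** Poincaré's inequality and (9) give

$$
\operatorname{avg}_j\operatorname{Var}V_{jj}\lesssim\sum_{\text{letters}}\mathbb E\,\frac1n\sum_{j,\nu}(V_-)_{j\nu}^2(V_+)_{\nu j}^2\le\sum_{\text{letters}}\mathbb E\big[\iota(V_-)+\iota(V_+)\big].
$$

Both pieces now have distinct end layers, so (b) bounds this by $O(\iota)$. Part (a) bounds the squared bias.

**(d)** Write $r=l+1$. Let $K_{ii',j}(s)$ denote (7) with $r'=r$ and $k=j$. Let $H^q_{i',s}$ be the Gaussian variable of the member $h_{i'}(\xi_s)$. By (c) for the doubled family,

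$$
\operatorname{avg}_j\mathbb E\big(K_{ii',j}(s)-k^r_{ii'}(s)\big)^2\lesssim\iota,\tag{10}
$$

where

$$
k^1_{ii'}=C^1_{ii'},\qquad k^{q+1}_{ii'}(s)=C^{q+1}_{ii'}+\sigma_w^2\mathbb E[\phi'(H^q_i)\phi'(H^q_{i',s})]\,k^q_{ii'}(s).
$$

The cross-covariances $c^q(s)=\mathbb E[H_i^qH^q_{i',s}]$ satisfy

$$
c^1(s)=sC^1_{ii'},\qquad c^{q+1}(s)=sC^{q+1}_{ii'}+\sigma_w^2\mathbb E[\phi(H_i^q)\phi(H^q_{i',s})].
$$

The marginal variances do not depend on $s$, so Gaussian interpolation gives $(c^q)'=k^q_{ii'}$. Oddness gives $c^q(0)=0$, and $c^q(1)=\Sigma^q_{ii'}$. Therefore $\int_0^1k^r_{ii'}(s)\,ds=\Sigma^r_{ii'}$.

Take $H^r$ independent of $\xi,\xi'$, and set $\zeta_v=\sqrt v\,h^r(j)+\sqrt{1-v}\,H^r$. Since $h^r(j)$ is centered, the covariance identity and Gaussian integration by parts give

$$
\frac d{dv}\mathbb E\psi(\zeta_v)=\frac12\sum_{i,i'}\int_0^1\mathbb E\big[\partial_{ii'}\psi(\zeta_v)\big(K_{ii',j}(s)-k^r_{ii'}(s)\big)\big]\,ds .
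$$

Integrate over $v\in(0,1)$, square, average over $j$ and apply (10). ∎

Part (d) is (4). Unrolling (3) gives $N^l_{ii'}=\sum_{p\le l}\Sigma^p_{ii'}J_i^{l,p}(J_{i'}^{l,p})^T$. Replacing each word in this sum by its value $\tau$ gives $\Theta^l_{ii'}$, by (1). So (c) implies (5), and Setting A is complete.

#### Proof in Setting B

We first prove (6). By tensorization of variance and Poincaré's inequality, a function $F$ of the Gaussians and the signs satisfies

$$
\operatorname{Var}F\lesssim\mathbb E\|\nabla_\xi F\|^2+\sum_{\text{signs}}\mathbb E(\Delta F)^2,
$$

where $\Delta F$ is the change caused by flipping one sign. For the sum in (6), the first term is $O(\|w\|^2)$ because $h^l$ is Lipschitz in the Gaussians.

Fix $S^r_\beta$, and let $\Delta_k$ denote the change on flipping its $k$-th sign. Call a vector $v$ *stable* if the matrix $(\Delta_kv_j)_{jk}$ has bounded operator norm. For $h^r_i$ this matrix is $-2\sigma O^r_\beta\operatorname{diag}(x^{r-1}_{i+\beta})$. Since $\phi$ is bounded, $h^r_i$ is stable.

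If all $h_i^l$ are stable, then so is $(\psi(h^l(j)))_j$. Indeed,

$$
\Delta_k\psi(h^l(j))=\sum_i\partial_i\psi(h^l(j))\,\Delta_kh^l_{i,j}+O\Big(\sum_i(\Delta_kh^l_{i,j})^2\Big),
$$

and the remainder has bounded absolute row and column sums. The affine maps of later layers also preserve stability, and earlier layers do not change. Hence $\sum_k(\Delta_kF)^2\lesssim\|w\|^2$. Summing over the finitely many sign matrices proves (6).

Estimates (4) and (5) are trivial for $l=1$. Assume them in layer $l$, and write $Q_\beta=Q^{l+1}_\beta$. The matrix $Q_\beta\circ Q_\beta$ is doubly stochastic. Using (6) for the variance, and (4) with Jensen's inequality for the bias, we obtain

$$
\operatorname{avg}_j\mathbb E\Big(\sum_kQ_{\beta,jk}^2\psi(h^l(k))-\mathbb E\psi(H^l)\Big)^2\lesssim\iota.\tag{11}
$$

Condition on layers $1,\dots,l$. Then $h^{l+1}(j)$ is a Gaussian bias plus a sum of independent centered vectors of sizes $O(|Q_{\beta,jk}|)$. By (11), its conditional covariance $V_j$ satisfies $\operatorname{avg}_j\mathbb E\|V_j-\Sigma^{l+1}\|^2\lesssim\iota$.

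Replace the signs one at a time by standard Gaussians. By third-order Taylor expansion, the conditional expectation of $\psi$ changes by at most

$$
C\sum_{\beta,k}|Q_{\beta,jk}|^3\lesssim\Big(\sum_{\beta,k}Q_{\beta,jk}^4\Big)^{1/2}.
$$

Gaussian interpolation then replaces $V_j$ by $\Sigma^{l+1}$ at cost $O(\|V_j-\Sigma^{l+1}\|)$. This proves (4) in layer $l+1$.

Under the same conditioning, $(N^{l+1}_{ii'})_{jj}$ is a constant plus a quadratic form in the signs. Its coefficients are $Q_{\beta,jk}Q_{\beta',jk'}B^{\beta\beta'}_{kk'}$, with $\|B^{\beta\beta'}\|\lesssim1$. Its conditional variance is therefore at most a constant times

$$
\sum_{\beta,\beta',k,k'}(Q_{\beta,jk}^4+Q_{\beta',jk'}^4)(B^{\beta\beta'}_{kk'})^2\lesssim\sum_{\beta,k}Q_{\beta,jk}^4 .
$$

Its conditional mean is

$$
\Sigma^{l+1}_{ii'}+\sigma^2\sum_{\beta,k}Q_{\beta,jk}^2\,\phi'(h^l_{i+\beta,k})\phi'(h^l_{i'+\beta,k})\,(N^l_{i+\beta,i'+\beta})_{kk}.
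$$

Use (5) and Jensen's inequality to replace the last factor by $\Theta^l_{i+\beta,i'+\beta}$. Then apply (11) and (1). This proves (5) in layer $l+1$, and completes Proposition 1. ∎

#### Consequences

Let $\hat\Sigma^1=\Sigma^1$, and define $\hat\Sigma^{l+1}$ by (1) with $\langle x_i^l,x^l_{i'}\rangle$ in place of the expectation. Restoring the orthogonal first layer changes each $h_i^l$ by $O(n^{-1/2})$ in root mean square $|\cdot|_2$, by (2). Combine (4) with (6) for $w_j=1/n$, and average over the hidden matrices. For smooth $\phi$ this gives

$$
\mathbb E\big(\operatorname{avg}_j\psi(h^l(j))-\mathbb E\psi(H^l)\big)^2\lesssim\iota_n,\qquad
\mathbb E\|\hat\Sigma^l-\Sigma^l\|^2\lesssim\iota_n.\tag{12}
$$

**Lemma 2.** *Let $\phi$ be admissible and $\iota_n\to0$. There are smooth activations $\phi_\varepsilon$, uniformly Lipschitz and odd if $\phi$ is odd, whose kernels (1) converge to those of $\phi$. For the two networks with the same parameters,*

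$$
|x^l_i-x^l_{\varepsilon,i}|_2+|D_i^l-D^l_{\varepsilon,i}|_F\to0
$$

*in probability as $n\to\infty$ and then $\varepsilon\to0$.*

*Proof.* Clip the argument of $\phi$ to $[-1/\varepsilon,1/\varepsilon]$, and convolve with an even smooth density supported in $[-\varepsilon,\varepsilon]$. If $z_\varepsilon\to z$, then $\phi_\varepsilon(z_\varepsilon)\to\phi(z)$. Also $\phi_\varepsilon'(z_\varepsilon)\to\phi'(z)$ at continuity points of $\phi'$. Represent $H^l_\varepsilon=(\Sigma^l_\varepsilon)^{1/2}G$. Dominated convergence and induction on $l$ give convergence of the kernels.

Fix $\varepsilon$. With a Gaussian first layer, the coordinates of $h^l_{\varepsilon,i}$ have bounded fourth moments. In Setting A they are centered Lipschitz functions of Gaussians, and in Setting B we apply Khintchine's inequality. Together with (12) and (2), this shows that their empirical law converges in probability to the law of $H^l_{\varepsilon,i}$, in the quadratic Wasserstein distance. The inequality

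$$
|\phi(h)-\phi_\varepsilon(h_\varepsilon)|_2\le C|h-h_\varepsilon|_2+|(\phi-\phi_\varepsilon)(h_\varepsilon)|_2
$$

now shows, layer by layer, that $|h-h_\varepsilon|_2$ and $|x-x_\varepsilon|_2$ vanish in the iterated limit.

For the derivatives, fix $\delta>0$. Choose a compact set $K$ of continuity points of $\phi'$ with $\mathbb P(H_i^l\in K)>1-\delta$. By compactness there is $\delta'>0$ such that, for small $\varepsilon$, we have $|\phi'(z)-\phi'_\varepsilon(z')|\le\delta$ whenever $z,z'$ lie within $2\delta'$ of a common point of $K$. In the iterated limit, all but a fraction $2\delta$ of the coordinates of $h_\varepsilon$ lie within $\delta'$ of $K$. The fraction with $|h-h_\varepsilon|>\delta'$ vanishes. Since the derivatives are uniformly bounded and $\delta$ is arbitrary, the claim follows. ∎

**Proof of Theorem 1.** By (12) and Lemma 2, $\hat\Sigma^L\to\Sigma^L$ in probability. With a Gaussian readout, the output is conditionally $\mathcal N(0,\hat\Sigma^L\otimes I)$. The orthogonal readout is obtained by multiplying on the left by matrices of fixed size that tend to $I$. Slutsky's theorem finishes the proof. ∎

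### A.2 NTK at Initialization

**Proof of Theorem 2.** By the chain rule, $\hat N^l_{ii'}=\nabla_\theta h_i^l(\nabla_\theta h^l_{i'})^T$ satisfies (3) with $\hat\Sigma$ in place of $\Sigma$. Put $B_{ii'}=D_i^{L-1}\hat N^{L-1}_{ii'}D_{i'}^{L-1}$, and let $a_{o,\alpha}$ be row $o$ of $\omega^L_\alpha$. Then

$$
(\hat\Theta_0)_{(d,o),(d',o')}=\hat\Sigma^L_{dd'}\delta_{oo'}+\frac{\sigma_w^2}{m}\sum_{\alpha,\alpha'}\langle a_{o,\alpha},B_{(d,\alpha),(d',\alpha')}a_{o',\alpha'}\rangle .
$$

For Gaussian rows, each inner product has conditional mean $\delta_{oo'}\delta_{\alpha\alpha'}\operatorname{tr}B/n$ and conditional variance at most $2\|B\|^2/n$. By (2), the true kernel is therefore within $O(n^{-1/2}\max\|B\|)$, in conditional $L^2$, of $\bar\Theta\otimes I$, where

$$
\bar\Theta=\hat\Sigma^L+\mathcal A_L\big((\operatorname{tr}B_{ii'}/n)_{ii'}\big).\tag{13}
$$

Each entry of $\bar\Theta$ is a finite linear combination of entries of the $\hat\Sigma^l$, each multiplied by a normalized trace of a product of hidden matrices and matrices $D_i^l$. While the $\hat\Sigma^l$ stay bounded, $\bar\Theta$ is thus Lipschitz in them and, with respect to $|\cdot|_F$, in the $D^l_i$.

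Let $\phi$ be smooth, so that the $\hat\Sigma^l$ and $\|B\|$ are bounded. The following replacements each cost $O(\sqrt{\iota_n})$ in $L^2$.

1. Make the first layer Gaussian, by (2).
2. Replace $\hat\Sigma,\hat N$ by $\Sigma,N$, by (12).
3. Replace $(N^{L-1}_{ii'})_{jj}$ by $\Theta^{L-1}_{ii'}$ inside the trace, by (5).
4. Replace $\langle\phi'(h_i^{L-1}),\phi'(h_{i'}^{L-1})\rangle$ by its Gaussian expectation, by (12).

The result is $\Theta^L$, which proves the rate. For admissible $\phi$, Lemma 2 and the Lipschitz property of (13) transfer convergence from $\phi_\varepsilon$ to $\phi$. ∎

**Proof of Theorem 3.** Theorem 2 shows that statement 1 implies statement 2, which contains statement 3. To show that 3 implies 1, we expand the kernel at a small input.

Fix the hidden matrices and take the first layer Gaussian. Then $h^1=\varepsilon G$, where $\varepsilon=\|x\|/\sqrt{n_0}$ and $G$ is standard Gaussian. Put $G^l=U^{l,1}G$ and $\iota_{rr'}=\iota(U^{r,r'})$. In this proof, $\|\cdot\|_{L^p}$ averages over both $G$ and a uniform coordinate. We call a polynomial *universal* if it depends neither on $n$ nor on the hidden matrices.

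Each $h^l_j$ is centered and $\varepsilon$-Lipschitz in $G$. Gaussian concentration gives $\|h^l\|_{L^p}\lesssim\varepsilon$ for every fixed $p$. Moreover,

$$
\Delta^l:=h^l-\varepsilon G^l=\sum_{r<l}U^{l,r}(\tanh h^r-h^r).
$$

Thus $\|\Delta^l\|_{L^2}\lesssim\varepsilon^3$ and $\|\Delta^l\|_{L^4}\lesssim\varepsilon$. Interpolation gives $\|\Delta^l\|_{L^{16/7}}\lesssim\varepsilon^{5/2}$. By Hölder's inequality, for any random vector $Z$ and fixed integer $k\ge1$,

$$
\|\Delta^lZ\|_{L^2}\lesssim\varepsilon^{5/2}\|Z\|_{L^{16}},\qquad
\|(h^l)^k-(\varepsilon G^l)^k\|_{L^2}\lesssim\varepsilon^{k+3/2}.\tag{14}
$$

In particular, $\Delta^l=-\frac{\varepsilon^3}3\sum_{r<l}U^{l,r}(G^r)^3+O_{L^2}(\varepsilon^{9/2})$.

Standard normals $g,g'$ with correlation $\rho$ satisfy $\mathbb E[g^3g'^3]=9\rho+6\rho^3$ and $\mathbb E[g^2g'^2]=1+2\rho^2$. The correlation of $G^l_j$ and $G^r_k$ is $U^{l,r}_{jk}$. Expanding $(h^l)^4$ to first order in $\Delta^l$, with the remainder bounded by (14), gives

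$$
\mathbb E|h^l|_4^4=3\varepsilon^4-\frac43\varepsilon^6\sum_{r<l}(9+6\iota_{lr})+O(\varepsilon^7).
$$

Also $\mathbb E|h^l|_6^6=15\varepsilon^6+O(\varepsilon^7)$, and orthogonality gives $\mathbb E|h^l|_2^2=\mathbb E\hat\Sigma^l$. Since $\tanh^2z=z^2-\frac23z^4+\frac{17}{45}z^6+O(z^8)$, induction yields

$$
\mathbb E\hat\Sigma^l=P_l(\varepsilon)+\frac{16}3\varepsilon^6\sum_{r'<r<l}\iota_{rr'}+O(\varepsilon^7),\tag{15}
$$

with $P_l=\varepsilon^2+O(\varepsilon^4)$ universal.

For this network, (13) reads $\bar\Theta=\sum_{l=1}^L\hat\Sigma^lT^l$, where

$$
T^L=1,\qquad T^l=|D^{L-1}O^{L-1}\cdots O^{l+1}D^l|_F^2\le1.
$$

Write $D^r=I-\Gamma^r$ with $\Gamma^r=\operatorname{diag}\tanh^2h^r$, and expand the trace:

$$
T^l=1+\sum_{l\le r<L}\operatorname{avg}_j\big((\Gamma^r_{jj})^2-2\Gamma^r_{jj}\big)+\frac4n\sum_{l\le r'<r<L}\sum_{j,k}(U^{r,r'}_{jk})^2\Gamma^r_{jj}\Gamma^{r'}_{kk}+\mathcal R .
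$$

Every term of $\mathcal R$ has at least three factors $\Gamma$. Hölder's inequality for Schatten norms gives $\mathbb E|\mathcal R|\lesssim\varepsilon^6$. The linear terms are given by (15), because $\operatorname{avg}_j\Gamma^r_{jj}=\hat\Sigma^{r+1}$. In the quadratic terms, (14) and Schur's test let us replace $\Gamma^r_{jj}$ by $\varepsilon^2(G_j^r)^2$, at cost $O(\varepsilon^5)$. Hence

$$
\mathbb ET^l=\tilde P_l(\varepsilon)+8\varepsilon^4\sum_{l\le r'<r<L}\iota_{rr'}+O(\varepsilon^5),\tag{16}
$$

with $\tilde P_l=1+O(\varepsilon^2)$ universal.

By (6), $\operatorname{Cov}(\hat\Sigma^l,T^l)=O(n^{-1/2})$. Multiply (15) and (16), sum over $l$, restore the orthogonal first layer, and average over the hidden matrices. For any diagonal output entry,

$$
\mathbb E\hat\Theta_0(x,x)=P(\varepsilon)+\varepsilon^6\sum_{1\le r'<r<L}\Big(\frac{16}3(L-r)+8r'\Big)\mathbb E\iota_{rr'}+O(\varepsilon^7+n^{-1/2}),
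$$

with $P$ universal.

Apply this formula to independent Haar matrices and let $n\to\infty$. Theorem 2 gives $\Theta_\infty(x,x)=P(\varepsilon)+O(\varepsilon^7)$. So for every law of the hidden matrices,

$$
\mathbb E\hat\Theta_0(x,x)-\Theta_\infty(x,x)\ge8\varepsilon^6\sum_{r'<r}\mathbb E\iota_{rr'}-C(\varepsilon^7+n^{-1/2}).
$$

The kernel of this network is bounded, so statement 3 makes the left side tend to zero. Thus $\limsup_n\sum\mathbb E\iota_{rr'}\le C\varepsilon$ for all small $\varepsilon>0$. This is statement 1. ∎

### A.3 NTK during Training

We first show that a singular kernel causes no difficulty.

**Lemma 3.** *Let $\mathcal E=\operatorname{range}(\Sigma^L\otimes I)$. Then $f(X)\in\mathcal E$ for every width and every $\theta$, and $\Theta_\infty$ is positive definite on $\mathcal E$.*

*Proof.* We claim that $h^l(j)\in\operatorname{range}\Sigma^l$ for all parameters. For $l=1$ this follows from the definition of $\Sigma^1$.

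Let $v\in\ker\Sigma^{l+1}$. By (1), $v$ is orthogonal to $\sigma_b\mathbf 1$ and, almost surely, to each shifted vector $(\phi(H^l_{i+\beta}))_i$. The law of $H^l$ has full support in $\operatorname{range}\Sigma^l$, and $\phi$ is continuous. So $v$ is orthogonal to $(\phi(z_{i+\beta}))_i$ for every $z$ in that range. By induction, $h^{l+1}(j)$ is a linear combination of such vectors and $\sigma_b\mathbf 1$. This proves the claim.

The same argument applies to the readout, with sites in place of shifts. Finally, $\Theta^L\succeq\Sigma^L$ by the Schur product theorem. ∎

The Jacobian of $f(X)$ therefore has range in $\mathcal E$, and so does $\Theta_\infty$, by Theorem 2. Projecting $Y$ onto $\mathcal E$ changes neither the trajectory nor the quantities in Theorem 4. We may thus assume $Y\in\mathcal E$.

Set

$$
u=(\theta-\theta_0)/\sqrt n,\qquad F(u)=(f(X)-Y)/\sqrt n,\qquad J=\nabla F .
$$

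Let $g_c=\nabla F_c$ be the rows of $J$. Then $\hat\Theta=JJ^T$, and gradient descent is $u_{t+1}=u_t-\eta J(u_t)^TF(u_t)$.

Square brackets denote directional derivatives in $u$, as in $h^l_i[p]$. For a constant $R$, let $\mathcal B=\{\|u\|\le R/\sqrt n\}$, and define the norm

$$
\|p\|_*=\|p\|+\sup_{u\in\mathcal B}\max_{l,i}|h^l_i[p]|_4 .
$$

**Lemma 4.** *Let $\phi$ be as in Theorem 4, and let the hidden matrices be orthogonal with any law. For fixed $R$, on an event of probability arbitrarily close to one, and for large $n$, the following hold on $\mathcal B$:*

$$
\|J(u)-J(0)\|\lesssim n^{-1/4},\qquad\|g_c(u)\|_*\lesssim1,\tag{17}
$$

$$
|F_c[p,p']|\lesssim\|p\|_*\|p'\|,\qquad|F_c[p,p',p'']|\lesssim\|p\|_*\|p'\|_*\|p''\|_*.\tag{18}
$$

*In addition, at $u=0$,*

$$
|F_c[g_{c'},g_{c''}]|\lesssim n^{-1/2}.\tag{19}
$$

*The constants depend on $R$ and on the chosen probability.*

*Proof.* Restrict to the event that the hidden biases are bounded in $|\cdot|_2$. On $\mathcal B$, the matrices $W^l_\beta=\sigma\omega^l_\beta/\sqrt n$, $2\le l<L$, have bounded norm, and $\|W^l_\beta[p]\|\lesssim\|p\|$. The forward recursion gives

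$$
|x^l_i|_2\lesssim1,\qquad|h_i^l[p]|_2\lesssim\|p\|,\qquad|h^l_i[p,p']|_2+|x^l_i[p,p']|_2\lesssim\|p\|_*\|p'\|_*.\tag{20}
$$

For a fixed output $c$, let $q_i^l=n\,\partial F_c/\partial x_i^l$ and $\delta^l_i=\phi'(h_i^l)q_i^l$. Each $q_i^{L-1}$ is zero or a fixed multiple of a readout row, and $q_i^{l-1}=\sum_\beta(W^l_\beta)^T\delta^l_{i-\beta}$. For a collection of vectors $y=(y^l_i)$, define

$$
B(p,y)=\sum_{2\le l<L}\sum_{i,\beta}\langle\delta^l_i,W^l_\beta[p]y^{l-1}_{i+\beta}\rangle+\sum_i\langle q_i^{L-1}[p],y_i^{L-1}\rangle .
$$

Then $|B(p,y)|\lesssim\|p\|\max|y_i^l|_2$.

Differentiate the forward equations two or three times. The highest derivative obeys the linearized recursion with source terms. Pairing these sources with the backward vectors gives

$$
F_c[p,p']=\sum_{l,i}\langle q,\phi''(h)h[p]h[p']\rangle+B(p,x[p'])+B(p',x[p]),\tag{21}
$$

$$
\begin{aligned}
F_c[p,p',p'']={}&\sum_{l,i}\langle q,\phi'''(h)h[p]h[p']h[p'']\rangle\\
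&+\sum_{\text{cyclic}}\Big(\sum_{l,i}\langle q,\phi''(h)h[p]h[p',p'']\rangle+B(p,x[p',p''])\Big).
\end{aligned}\tag{22}
$$

*At initialization.* Condition on everything except the readout. The vectors $q,\delta$ are images of the readout rows under linear maps of bounded norm. The same is true of $h[g_c]$, because

$$
h^l_i[g_c]=\sum_\beta W^l_\beta\,x^{l-1}_{i+\beta}[g_c]+\sum_{i'}\hat\Sigma^l_{ii'}\delta^l_{i'},
$$

where the first sum is absent for $l=1$. The readout rows are combinations of finitely many Gaussian rows with $O_P(1)$ coefficients. By multilinearity, it suffices to make the following estimates for a standard Gaussian vector $a$.

First, $\mathbb E|Aa|_4^4\lesssim1$ if $\|A\|\lesssim1$. Hence $|q|_4$ and $|h[g_c]|_4$ are $O_P(1)$.

Second, the $W^l_\beta$ block of $g_{c'}$ is a finite sum of matrices $\sigma\delta x^T/n$, and $q^{L-1}[g_{c'}]$ is zero or a multiple of a vector $x^{L-1}_i$. So $B(g_{c'},x[g_{c''}])$ is a finite sum of $O_P(1)$ multiples of inner products $\langle x_i^l,x_{i'}^l[g_{c''}]\rangle$. Each has the form $\langle x,Aa\rangle$, which is centered with variance $O(1/n)$.

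Third, the remaining terms of (21) have the form

$$
P(a)=\operatorname{avg}_j\phi''(h_j)(A_1a)_j(A_2a)_j(A_3a)_j,\qquad\|A_k\|\lesssim1 .
$$

This polynomial is odd, hence centered. Also

$$
\mathbb E\|\nabla P\|^2\lesssim n^{-1}\sum_{k<k'}\mathbb E|(A_ka)(A_{k'}a)|_2^2\lesssim n^{-1}.
$$

Poincaré's inequality completes the proof of (19).

*On the ball.* We use $|v|_\infty\le n^{1/4}|v|_4$ and $|v|_4\le n^{1/4}|v|_2$. The initial vectors $q$ and $h[g_c(0)]$ thus have supremum norm $O(n^{1/4})$.

On $\mathcal B$, the weights, $h$ and $x$ move by $O(n^{-1/2})$ in operator norm or $|\cdot|_2$. In the linear recursions for $q$ and $h[g_c(0)]$, the change of $\phi'(h)$ multiplied by an initial vector is therefore $O(n^{-1/4})$ in $|\cdot|_2$. The other source terms are $O(n^{-1/2})$. Both vectors move by $O(n^{-1/4})$ in $|\cdot|_2$, and so stay bounded in $|\cdot|_4$.

The blocks of $g_c$ are constant, linear or bilinear in $\delta$ and $x$. This gives $\|g_c(u)-g_c(0)\|\lesssim n^{-1/4}$. Since $\|p\|_*\lesssim n^{1/4}\|p\|$, we obtain (17). Hölder's inequality in (21) and (22), together with (20), gives (18). ∎

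**Proof of Theorem 4.** Write $r_t=F(u_t)\in\mathcal E$. By Theorems 1 and 2 and Lemma 3, there are constants $\rho<1$ and $K$ such that, for large $n$ and with probability arbitrarily close to one,

$$
\|(I-\eta\hat\Theta_0)|_{\mathcal E}\|\le\rho,\qquad\|J(0)\|\le K,\qquad\|r_0\|\le K/\sqrt n .
$$

Put $\rho'=(1+\rho)/2$ and $R=2\eta K^2/(1-\rho')$, and work also on the event of Lemma 4.

We claim that $u_t\in\mathcal B$ and $\|r_t\|\le(\rho')^t\|r_0\|$ for all $t$. Suppose this holds up to time $t$. By (17), $\|J\|\le2K$ on $\mathcal B$ for large $n$. Hence $\|u_{t+1}\|\le2\eta K\sum_{s\le t}\|r_s\|\le R/\sqrt n$. Let $\bar J_t$ be the average of $J$ over the segment $[u_t,u_{t+1}]$. Then

$$
r_{t+1}=\big(I-\eta\bar J_tJ(u_t)^T\big)r_t.\tag{23}
$$

By (17), $\bar J_tJ(u_t)^T=\hat\Theta_0+O(n^{-1/4})$, which closes the induction. In particular, $\|\theta_t-\theta_0\|\le R$ and $\sum_t\|r_t\|\lesssim n^{-1/2}$.

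The second bound in (17) now gives $\|u_t\|_*\lesssim n^{-1/2}$. By (18), $\|J(u_t)-J(0)\|\lesssim n^{-1/2}$, and the same holds on each segment. Consequently

$$
u_t=J(0)^Tv_t+e_t,\qquad v_t=-\eta\sum_{s<t}r_s,\qquad\|v_t\|\lesssim n^{-1/2},\qquad\|e_t\|\lesssim n^{-1}.
$$

Apply Taylor's formula to $u\mapsto g_c(u)\cdot g_{c'}(0)$, with the remainder bounded by (18). With second derivatives evaluated at $0$,

$$
\big(g_c(u_t)-g_c(0)\big)\cdot g_{c'}(0)=F_c[g_{c'}(0),J(0)^Tv_t]+F_c[g_{c'}(0),e_t]+O(\|u_t\|_*^2).
$$

The first term is $O(1/n)$ by (19), and the second is $O(1/n)$ by (18). The remainder is also $O(1/n)$. With $\Delta J=J(u_t)-J(0)$, we conclude that, uniformly in $t$,

$$
\hat\Theta_t-\hat\Theta_0=\Delta J\,J(0)^T+J(0)\Delta J^T+\Delta J\,\Delta J^T=O(1/n).
$$

Finally, (23) gives

$$
r_{t+1}=(I-\eta\Theta_\infty)r_t+O\big((\|\hat\Theta_0-\Theta_\infty\|+n^{-1/2})\|r_t\|\big).
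$$

Since $\|I-\eta\Theta_\infty\|\le1$, we may sum the errors and multiply by $\sqrt n$. Theorem 2 then gives the statement about $f_t$. For gradient flow, (23) becomes $\dot r=-\eta JJ^Tr$. The induction is replaced by a first-exit argument from $\mathcal B$, and the sums by integrals. ∎
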